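\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cI}{\mathcal I}
\newcommand{\ret}{\operatorname{ret}}
\renewcommand{\paragraph}[1]{\par\addvspace{6pt}\noindent{\itshape #1}\quad}

\begin{document}

\title{Screening Collapse for All Rotation-Equivariant Learners:\\ Sharp Contraction and an Exact Threshold}
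\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Screening collapse is the loss of relevant variables when each model labels the training data of its successor. It has been proved for one generator, the minimum-norm linear interpolator. We show that on isotropic, equicorrelated and repeated-block designs it is forced by symmetry. Our results cover every rotation-equivariant learner, including kernel methods and fully connected networks of any size trained by stochastic gradient descent, together with every sparse target and every screener. The main result is a strong data-processing inequality: each generation multiplies the information about the orientation of the target by at most an explicit, asymptotically sharp factor. This factor is below one if the batch is smaller than the dimension of the symmetry, or if the labels have finite capacity. In the isotropic linear model with $s$ equal signals, noise variance $\sigma^2$ and batch size $r=o(p/\log p)$, we find the exact threshold. Reducing $p$ variables to $D$ after $g\ge2$ generations is possible above, and impossible below,
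\[
 r=(1+\sigma^2)\,p^{1-1/g}\{2s\log(p/D)\}^{1/g}.
\]
Rescaled minimum-norm interpolation followed by marginal screening attains this threshold. A generator that breaks the symmetry needs only $r$ of order $s\log(pg)$.
\end{abstract}

\noindent\textbf{Keywords:} Equivariance; Feature screening; Model collapse; Recursive synthetic data; Strong data-processing inequality.

\section{Introduction}

When fitted models supply the labels for later models, performance on the original task can deteriorate \citep{shumailov,dohmatob}. \citet{zhangchen} showed that the damage can begin at the stage where variables are selected. In their Gaussian linear model, each generation fits a minimum-norm interpolator to $r<p$ points labeled by its predecessor. For a fixed screening sample, no screener is eventually better in the worst case than a blind guess. They named this \emph{screening collapse}, and closed by noting that more adaptive generators, iterative screeners or redundant representations might change its severity.

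That question determines how seriously the phenomenon should be taken. A minimum-norm fit keeps a single vector. A wide network can memorize its training set, and its labels can depend on that set in complicated ways. Moreover, screening asks for very little: about $s\log(p/D)$ nats suffice to place $s$ variables in a list of size $D$, and one batch of labels can carry far more. One might therefore expect a flexible generator to preserve the relevant variables even if it predicts poorly.

We prove that flexibility does not help if the learner is rotation-equivariant, that is, if rotating its training inputs merely rotates the fitted model. Such a model can describe a direction to its successor only relative to the inputs that it labels. Suppose that the design is isotropic and each label carries at most $C$ nats. We show that one generation multiplies the information about the orientation of the target by at most
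\[
 \kappa\approx\frac rp\,(1-e^{-2C})\quad\text{if } r<p,
 \qquad\qquad
 \kappa\approx1-e^{-2Cr/p}\quad\text{if } r\ge p.
\]
The loss is multiplicative. It continues even when the remaining information would fit into a single label.

Our main contributions are as follows:
\begin{itemize}
\item We prove this contraction, without asymptotics, for all equivariant pipelines and all targets that depend on few variables (Theorem~\ref{thm:main}). The factor is asymptotically sharp (Proposition~\ref{prop:sharp}). Collapse follows even for a screener that can inspect the entire model.
\item In the isotropic linear model we determine the threshold for screening after $g$ generations, including its constant, over all equivariant generators and all screeners (Theorem~\ref{thm:threshold}). The generator of \citet{zhangchen}, once rescaled, is optimal in this class.
\item We derive lower bounds on downstream risk, bound the benefit of retaining real labels, and show that a finite window of accumulated data only delays collapse.
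\item We show that screening inside the recursion, which breaks the symmetry, preserves the support for exponentially many generations.
\end{itemize}

\subsection{Related Work}

\paragraph{Recursive training and screening.}
\citet{dohmatob} and \citet{wu} compute the risk of recursive ridge and ridgeless regression, and \citet{gerstgrasser} show that accumulating data can keep the risk bounded. Sure independence screening (SIS) is due to \citet{fanlv}. The closest work is \citet{zhangchen}. Their impossibility theorem allows any screener and a general covariance. It concerns one generator and a linear target, and its error term grows with the screening sample size. Our bounds require symmetry of the design, but are uniform over generators, targets and screening samples.

\paragraph{Lower bounds from equivariance.}
\citet{ng} observed that many learners, including networks trained by backpropagation, are rotation-equivariant, and deduced that they predict sparse targets poorly. Averaging over rotations has since given many lower bounds \citep{warmuth21,abbe,warmuth25,ghosh}, and we use the same device. Those results concern prediction after one round of training. They do not obstruct screening: the SIS score vector is itself equivariant, and it reveals the support from order $s\log p$ real observations. The obstruction found here first appears in the second generation.

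\paragraph{Contraction of information.}
Classical strong data-processing inequalities bound the contraction of a channel over all sources \citep{ahlswede,polyanskiy}. In our setting that coefficient can equal one, since a constant label transmits a bit perfectly. Our proof integrates a Fisher information inequality along the heat flow, as in the spherical Brascamp--Lieb inequalities of \citet{carlen} and \citet{barthe}. It also treats the score after a channel as a conditional mean, following \citet{barneshan} and \citet{barnes}. They bound Fisher information by a multiple of the channel capacity when the score is sub-Gaussian. We use equivariance to make the direction of the score exactly uniform at every generation. This removes the tail assumption and gives a factor below one that can be iterated.

\subsection{Paper Organization}
Section~\ref{sec:what} defines the relevant information and relates it to screening. Section~\ref{sec:setup} describes the designs and pipelines. Section~\ref{sec:theory} states the contraction theorem and the exact threshold. Section~\ref{sec:down} treats prediction, Section~\ref{sec:mitigate} treats remedies, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplementary Material, which follows the references.

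\section{What can a screener learn from a labeler?}
\label{sec:what}

A pseudo-labeled sample is a randomized function of the model that labeled it. We therefore give the screener the model itself. A \emph{screener} is any randomized map from a model $F$ to a set $\widehat S\subset[p]$ with $|\widehat S|\le D$. This includes marginal, iterative and penalized procedures run on samples of any size.

Let a compact group $G\subset O(p)$ act on the space of models. For a network, $U\in G$ acts by rotating the first-layer weights. All spaces are standard Borel, all maps are measurable, and logarithms are natural.

\begin{definition}[Orientation information]
If $F$ has law $\mathsf P$, write $U\mathsf P$ for the law of $UF$, and let $\overline{\mathsf P}$ be its average over Haar-distributed $U\in G$. The orientation information of $\mathsf P$ is
\[
 \cI(\mathsf P)=\KL(\mathsf P\,\|\,\overline{\mathsf P})=I(U;UF),
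\]
where $U$ is Haar-distributed and independent of $F$.
\end{definition}

This is the classical form of the relative entropy of frameness \citep{gour}. To turn it into a statement about screening, we hide the active set $S_0$, of size $s$, at a random location. A \emph{placement with $n$ slots} is a random permutation $\pi$ of $[p]$ whose matrix lies in $G$ and which satisfies
\begin{equation}\label{eq:slots}
 \Pp\{\pi(J)\subset T\}\le(|T|/n)^{|J|}\qquad\text{for all }J\subset S_0,\ T\subset[p].
\end{equation}
A uniform permutation has $p$ slots. The expected fraction of active variables retained is
\[
 \ret(\widehat S)=s^{-1}\,\E|\widehat S\cap\pi(S_0)|.
\]
It is at least the sure-screening probability $\Pp\{\pi(S_0)\subset\widehat S\}$. Upper bounds on these averages also hold for the least favorable location.

\begin{proposition}[Information needed for screening]\label{prop:fano}
Let $\pi$ be a placement with $n>D$ slots, and let $F\sim\pi\mathsf P$ given $\pi$. Every screener satisfies
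\[
 \ret(\widehat S)\le\frac{\cI(\mathsf P)/s+\log2}{\log(n/D)},
 \qquad
 \Pp\{\pi(S_0)\subset\widehat S\}\le\Bigl(\frac Dn\Bigr)^s+\sqrt{\frac{\cI(\mathsf P)}2}.
\]
\end{proposition}

Screening thus fails once the orientation information is much smaller than $s\log(n/D)$. It remains to follow this one number through the recursion.

\section{Theoretical Setup}
\label{sec:setup}

\subsection{Designs and Targets}

Fix an orthogonal decomposition $\R^p=H_0\oplus H_1\oplus\dots\oplus H_L$. Let $G$ consist of the orthogonal maps that fix $H_0$ pointwise and preserve each $H_\ell$, and put $d=\min_{\ell\ge1}\dim H_\ell$. We assume that the covariate vector $x$ has a density and a $G$-invariant law. The main examples are the following.
\begin{itemize}
\item For a spherically symmetric design, $G=O(p)$ and $d=p$. A uniform permutation gives $n=p$.
\item For an equicorrelated Gaussian design, $H_0$ is spanned by the all-ones vector, $d=p-1$ and $n=p$.
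\item For a Gaussian design with $n$ independent, identically distributed blocks, take the $H_\ell$ to be the eigenspaces of the covariance, so that $d\ge n$. If the active variables lie in different blocks, a uniform permutation of the blocks has $n$ slots.
\end{itemize}

A real label $y$ may have any conditional law that depends on $x$ only through its projection on a subspace $E_0\subset\operatorname{span}\{e_j:j\in S_0\}$. Put $k=\dim E_0$. Then $k\le s$, and $k=1$ for linear and generalized linear models. We assume $d-k\ge2$. Let $\iota=I(x;y)\in[0,\infty]$ be the information in one real label, with the convention $0\cdot\infty=0$.

\subsection{Equivariant Pipelines}

The first model $F_1$ is trained on $a_0$ independent real pairs. At generation $g\ge1$ we draw a fresh batch $X_g\in\R^{r\times p}$, $r\ge2$, whose rows are independent copies of $x$. The current model labels it:
\[
 Y_g\sim\mathsf L_g(\,\cdot\mid F_g,X_g).
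\]
The next model $F_{g+1}$ is trained, with fresh randomness, on $(X_g,Y_g)$ and $a_g$ fresh real pairs. \emph{Replacement} means that $a_g=0$ for all $g\ge1$. We write $UX$ for the batch obtained by applying $U$ to each row.

\begin{definition}[Equivariant pipeline]\label{def:pipe}
A pipeline is equivariant with label capacity $B\in[0,\infty]$ if the following hold for every generation and every $U\in G$.
\begin{enumerate}
\item[(i)] $\mathsf L_g(\,\cdot\mid UF,UX)=\mathsf L_g(\,\cdot\mid F,X)$.
\item[(ii)] Applying $U$ to all training inputs, with the labels unchanged, applies $U$ to the law of the trained model.
\item[(iii)] For some law $Q_g$, we have $\E\KL\{\mathsf L_g(\,\cdot\mid F,X_g)\,\|\,Q_g\}\le B$ for every fixed model $F$.
\end{enumerate}
\end{definition}

Conditions (i) and (ii) hold for least squares, ridge regression, nearest neighbors, and kernel methods with radial or inner-product kernels. They also hold for a network whose first layer is fully connected with independent $N(0,v)$ initial weights, trained by gradient descent or its stochastic version \citep{ng,warmuth21}. The width, depth, loss and training time are arbitrary.

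Condition (iii) is empty when $B=\infty$, which allows exact real-valued or vector-valued labels. Labels with $K$ classes have $B=r\log K$, by taking $Q_g$ uniform. Labels $f_F(x)+\sigma\epsilon$, with standard Gaussian $\epsilon$ and $\E f_F(x)^2\le1$ for each model, have
\begin{equation}\label{eq:Bsigma}
 B=\tfrac r2\log(1+\sigma^{-2}),
\end{equation}
by taking $Q_g=N(0,(1+\sigma^2)I_r)$.

Let $\mathsf P_g$ be the law of $F_g$, and put $\cI_g=\cI(\mathsf P_g)$. If the real pairs are distributed as $(Ux,y)$ with $U\in G$, then $F_g\sim U\mathsf P_g$, by induction on $g$. Hence Proposition~\ref{prop:fano} applies to $F_g$ when the active variables are moved by a placement.

\section{Theory of Screening Collapse for Equivariant Learners}
\label{sec:theory}

\subsection{Contraction at Every Generation}

For an integer $q\ge2$ define
\begin{equation}\label{eq:kappa}
 \kappa_q(r,B)=\frac{m-(m-1)e^{-2B/(m-1)}}{q},\qquad m=\min(r,q),
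\end{equation}
and write $\kappa=\kappa_{d-k}(r,B)$. Note that $\kappa<1$ if either $r<d-k$ or $B<\infty$.

\begin{theorem}[Contraction of orientation information]\label{thm:main}
Every equivariant pipeline with label capacity $B$ satisfies $\cI_1\le a_0\iota$ and
\[
 \cI_{g+1}\le\min\{\kappa\,\cI_g,\ B\}+a_g\iota,\qquad g\ge1.
\]
\end{theorem}

The factor $\kappa$ does not involve the size of the model, the training algorithm or the form of the regression function. Combining the theorem with Proposition~\ref{prop:fano} gives the following.

\begin{corollary}[Collapse under replacement]\label{cor:collapse}
Under replacement, for $g\ge2$, every screener applied to $F_g$ satisfies
\[
 \Pp\{\pi(S_0)\subset\widehat S\}\le\Bigl(\frac Dn\Bigr)^s+\Bigl\{\tfrac12\min(\kappa a_0\iota,\,B)\,\kappa^{g-2}\Bigr\}^{1/2}.
\]
\end{corollary}

The screening sample size does not appear. When $B<\infty$, the bound is also uniform in $a_0$, so a perfect first model does not prevent collapse. Nor is collapse confined to $r<p$. For an isotropic design with binary labels, fixed $k$ and $r\sim\alpha p$ with $\alpha\ge1$, we have $1-\kappa\to4^{-\alpha}$. Then $O(4^\alpha\log p)$ generations erase the support. The next result shows that the factor cannot be improved at any sampling ratio.

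\begin{proposition}[Sharpness of the factor]\label{prop:sharp}
Let $x\sim N(0,I_p)$ and $y=x^\top w_0+\sigma\epsilon$, with $\|w_0\|_2=1$, $\epsilon\sim N(0,1)$ and $\sigma$ fixed. Fix $K\ge2$, and let $p\to\infty$ with $r/p\to\alpha\in(0,\infty)$. There are equivariant replacement pipelines with $K$-class labels, and numbers $c_p>0$ and $\underline\kappa_p\ge(1-o(1))\kappa$, such that $\cI_g\ge c_p\,\underline\kappa_p^{\,g-1}$ for all $g\ge1$.
\end{proposition}

The labeler in this construction looks at the whole batch. We next show that when $r$ is small relative to $p$, an ordinary linear labeler is optimal.

\subsection{The Exact Screening Threshold}

Let $x\sim N(0,I_p)$ and $y=x^\top w_0+\sigma\epsilon$, where $\epsilon\sim N(0,1)$, $\sigma\ge0$ is fixed, and $w_0$ has $s$ nonzero entries equal to $\pm s^{-1/2}$. The placement is a uniform permutation. We consider $O(p)$-equivariant replacement pipelines with $a_0=r$ and capacity \eqref{eq:Bsigma}. This admits all labelers whose signal-to-noise ratio is at most that of the real labels, and imposes no capacity restriction when $\sigma=0$. One such pipeline is the rescaled minimum-norm generator
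\begin{equation}\label{eq:mn}
 \theta_0=w_0,\qquad Y_g=X_g\theta_g+\sigma\epsilon_g,\qquad
 \theta_{g+1}=X_g^\dagger Y_g/\|X_g^\dagger Y_g\|_2 .
\end{equation}
SIS at generation $g$ keeps the $D$ largest coordinates, in absolute value, of $N^{-1}Z^\top(Z\theta_g+\xi)$. Here $Z$ is a fresh $N\times p$ standard Gaussian matrix and $\xi$ is Gaussian noise of fixed variance. Define
\[
 \varrho=\frac{r}{(1+\sigma^2)p},\qquad
 \lambda_g=\frac{p\,\varrho^{\,g}}{2s\log(p/D)}.
\]

\begin{theorem}[Exact threshold over all equivariant generators]\label{thm:threshold}
Suppose that $r\to\infty$, $r\log r=o(p)$ and $2s\le D=o(p)$. Let $g\ge2$ depend on $p$ in any way.
\begin{enumerate}
\item[(a)] Uniformly over the pipelines just described and over all screeners applied to $F_g$,
\[
 \ret(\widehat S)\le(1+o(1))\lambda_g+o(1).
\]
\item[(b)] If $\liminf\lambda_g>1$ and $N/p\to\infty$, then the generator \eqref{eq:mn} followed by SIS has $\ret(\widehat S)\to1$. If also $\log s=o(\log(p/D))$, its sure-screening probability tends to one.
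\end{enumerate}
\end{theorem}

Retaining almost all active variables is therefore possible above $\lambda_g=1$ and impossible below it. In terms of the batch size and of the generation, the threshold is
\[
 r^\star=(1+\sigma^2)\,p^{1-1/g}\{2s\log(p/D)\}^{1/g},
 \qquad
 g^\star=\frac{\log[p/\{2s\log(p/D)\}]}{\log\{(1+\sigma^2)p/r\}}.
\]
With real labels, the sample size needed for screening is logarithmic in $p$. After a single round of training on synthetic labels ($g=2$), it is already $(1+\sigma^2)\sqrt{2ps\log(p/D)}$. No equivariant architecture and no iterative screener improves even the constant.

\begin{remark}[What a correlated design can preserve]
The requirement that placements lie in $G$ cannot be dropped. Split Gaussian variables of unit variance into independent pairs, and the pairs into $K$ equal classes, with correlation $\ell/(2K)$ in class $\ell$. Let $y=x_j$. The rotation-invariant statistic $\{r(r-1)\}^{-1}\sum_{i\ne i'}y_iy_{i'}\,x_i^\top x_{i'}$ has mean $1+\{\ell/(2K)\}^2$, where $\ell$ is the class of $j$, and variance $O(1/r+p/r^2)$. For fixed $K$ and $r\gg\sqrt p$, an equivariant learner can thus find $\ell$ and pass it on forever as a constant label. Theorem~\ref{thm:main} says that the location of the pair within its class is still lost.
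\end{remark}

\section{How the Information Loss Reaches Downstream Prediction}
\label{sec:down}

\citet{zhangchen} isolated the prediction loss due to omitted variables. Our bound extends this loss to every equivariant generator, and shows that skipping the screening step does not avoid it. Put $\varepsilon_g=(\cI_g/s+\log2)/\log(n/D)$.

\begin{corollary}[Downstream risk]\label{cor:risk}
Let $x\sim N(0,\Sigma)$ and $y=x^\top w_0+\sigma\epsilon$, and put $\beta_{\min}=\min_{j\in S_0}|w_{0,j}|$. Every estimator $\widehat b$ supported on a set screened from $F_g$, even one refitted on unlimited real data, satisfies
\[
 \E(\widehat b-\pi w_0)^\top\Sigma(\widehat b-\pi w_0)\ge\lambda_{\min}(\Sigma)\,s\beta_{\min}^2(1-\varepsilon_g).
\]
If $\Sigma=I_p$ and the nonzero entries of $w_0$ are $\pm s^{-1/2}$, then every predictor $\widehat f$ computed from $F_g$ satisfies, for each $D<n$,
\[
 \E\{\widehat f(x)-x^\top\pi w_0\}^2\ge1-2\varepsilon_g-2s/D.
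\]
\end{corollary}

In the setting of Theorem~\ref{thm:threshold}, if $\lambda_g\to0$ and $s=o(D)$, no method is asymptotically better than predicting zero.

\section{Retention, Accumulation, and Screening inside the Recursion}
\label{sec:mitigate}

\subsection{Real-Label Retention and Finite Accumulation}

We allow real labels to enter the training of every generator. We also allow each generator to reuse recent batches.

\begin{corollary}[Limits of retention and of finite windows]\label{cor:window}
\leavevmode
\begin{enumerate}
\item[(a)] If $\kappa<1$ and $a_g\le a$ for all $g\ge1$, then $\cI_g\le\iota\{a_0\kappa^{g-1}+a/(1-\kappa)\}$.
\item[(b)] If only the initial batch is real, and each model is trained equivariantly on the latest $M$ labeled batches, then
\[
 \cI_g\le a_0\iota\,\kappa_{d-k}(Mr,MB)^{\lfloor(g-1)/M\rfloor}.
\]
\end{enumerate}
\end{corollary}

Suppose that $\iota<\infty$. By part (a), the entire history eventually adds at most $a\kappa/(1-\kappa)$ real labels to the information bound. For large $n/D$, sustained screening then needs order $(1-\kappa)s\log(n/D)/\iota$ new real labels in every generation. By part (b), no finite window prevents collapse when the labels have finite capacity. This complements the positive result of \citet{zhangchen}, in which all batches are kept.

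\subsection{Screening inside the Recursion}

Collapse can be avoided without new real data by giving up equivariance. In the model of Theorem~\ref{thm:threshold}, replace the update in \eqref{eq:mn} by the following rule. Keep the $s$ largest coordinates of $X_g^\top Y_g$ in absolute value, replace each by $s^{-1/2}$ times its sign, and set the others to zero.

\begin{proposition}[Exponentially long survival]\label{prop:cure}
For an absolute constant $c>0$, this generator satisfies
\[
 \Pp\{\theta_h=w_0\text{ for all }h\le g\}\ge1-2pg\exp\Bigl\{-\frac{cr}{(1+\sigma^2)s}\Bigr\}.
\]
\end{proposition}

The mechanism is the familiar one of a repeater that decodes before it retransmits. The labels have the same capacity as before, and the pipelines in Theorem~\ref{thm:threshold} may also know $s$ and the signal size. The only difference is access to the coordinate axes. For example, take $s$ and $D$ fixed and $r=p^{0.9}$. Every equivariant pipeline has collapsed by generation $10$, whereas this one survives $\exp(c'p^{0.9})$ generations for some $c'>0$.

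\section{Discussion and Conclusion}
\label{sec:disc}

On the designs considered here, screening collapse follows from the symmetry of the learner. Its rate is controlled by the batch size, the dimension and the label capacity. In the regime of Theorem~\ref{thm:threshold}, the linear generator through which the phenomenon was discovered is the best case among equivariant learners.

The assumptions limit the scope in three ways. First, each generation must use fresh inputs and fresh initialization, because a fixed design or inherited weights provide a shared frame of reference. Second, coordinatewise methods such as the lasso, trees and Adam are not equivariant. Third, the design must have large symmetric subspaces, which excludes autoregressive covariances. It remains open to treat covariances with simple spectrum, and to find the exact threshold constant when $r$ is proportional to $p$.

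\appendix
\section*{Supplementary Material}

Throughout, $\|\cdot\|$ is the Euclidean norm, $P_V$ is the orthogonal projection on a subspace $V$, and $O(V)$ is the group of orthogonal maps that fix $V^\perp$ pointwise. We write $\omega$ for the uniform probability measure on the unit sphere under discussion, and abbreviate $\kappa_q(r,B)$ to $\kappa_q$.

\section{Proof of the Contraction Theorem}

We first bound the mean of a law on the sphere by its relative entropy. This limits how much of a vector with uniform direction can be recovered from one labeled batch. We then apply that bound to a score vector and integrate along the heat flow.

\begin{lemma}\label{lem:mean}
If $\nu$ is a law on the unit sphere of $\R^m$, $m\ge2$, with mean $b$, then
\[
 \KL(\nu\|\omega)\ge-\frac{m-1}2\log(1-\|b\|^2).
\]
\end{lemma}

\begin{proof}
If $\|b\|=1$, then $\nu$ is a point mass and both sides are infinite. Otherwise put
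\[
 \phi(u)=(1-\|b\|^2)^{(m-1)/2}(1-b^\top u)^{-(m-1)}.
\]
The coordinate $t$ of $u\sim\omega$ along $b$ has density proportional to $(1-t^2)^{(m-3)/2}$. The substitution $t'=(t-\|b\|)/(1-\|b\|t)$ maps $[-1,1]$ onto itself and gives $(1-t'^2)^{(m-3)/2}dt'=\phi\,(1-t^2)^{(m-3)/2}dt$. Thus $\int\phi\,d\omega=1$, and so $\KL(\nu\|\omega)\ge\int\log\phi\,d\nu$. Finally, Jensen's inequality gives $\int\log(1-b^\top u)\,d\nu\le\log(1-\|b\|^2)$.
\end{proof}

In the next two lemmas, $X$ is a fresh batch and $Y$ is drawn from $\mathsf L(\,\cdot\mid F,X)$ with fresh randomness. The kernel $\mathsf L$ satisfies (i) and (iii) of Definition~\ref{def:pipe}. Whatever the law of $F$, condition (iii) gives
\begin{equation}\label{eq:cap}
 I(F,X;Y)\le\E\KL\{\mathsf L(\,\cdot\mid F,X)\,\|\,Q\}\le B.
\end{equation}

\begin{lemma}\label{lem:vector}
Let $T$ be a subspace of dimension $q\ge2$ with $O(T)\subset G$. Let $S$ be a square-integrable random vector in $T$ such that $(US,UF)\overset d=(S,F)$ for all $U\in O(T)$. Let $V$ be the span of the projections on $T$ of the rows of $X$. Then $\E[S\mid X,Y]\in V$, and
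\[
 \E\bigl\|\E[S\mid X,Y]\bigr\|^2\le\kappa_q\,\E\|S\|^2 .
\]
\end{lemma}

\begin{proof}
Since $x$ has a density, $\dim V=m=\min(r,q)$ almost surely. Condition on $X$, and let $R\in O(T)$ act as $-1$ on $T\cap V^\perp$ and as the identity on $V$. Then $R$ fixes every row of $X$, so $\mathsf L(\,\cdot\mid RF,X)=\mathsf L(\,\cdot\mid F,X)$. Hence $(RS,Y)\overset d=(S,Y)$ given $X$. It follows that $\E[S\mid X,Y]=\E[P_VS\mid X,Y]\in V$.

Revealing $\|S\|$ can only increase the mean square of the conditional expectation. Conditionally on $\|S\|$, the pair $(S,F)$ is still invariant and independent of $X$, and \eqref{eq:cap} still holds. We may therefore assume that $\|S\|=1$, so that $S$ is uniform on the unit sphere of $T$.

Write $P_VS=\sqrt\beta\,u$ with $\|u\|=1$. Given $(\beta,X)$, the vector $u$ is uniform on the unit sphere of $V$. Also $\beta\sim\mathrm{Beta}(m/2,(q-m)/2)$, with $\beta=1$ if $m=q$. Thus $\E\beta=m/q$. The digamma bounds $\log(z-\frac12)\le\psi(z)\le\log z$ give
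\[
 \E\log\beta=\psi(m/2)-\psi(q/2)\ge\log\{(m-1)/q\}.
\]
Let $\Delta$ be the relative entropy of the law of $u$ given $(\beta,X,Y)$ with respect to the uniform law. Then
\[
 \E\Delta=I(u;Y\mid\beta,X)\le I(S,F,X;Y)=I(F,X;Y)\le B.
\]
By Lemma~\ref{lem:mean}, $\|\E[u\mid\beta,X,Y]\|^2\le1-e^{-2\Delta/(m-1)}$. Two applications of Jensen's inequality now give
\[
 \E\bigl\|\E[P_VS\mid X,Y]\bigr\|^2
 \le\E\beta-\E\exp\Bigl(\log\beta-\frac{2\Delta}{m-1}\Bigr)
 \le\frac mq-\frac{m-1}q\,e^{-2B/(m-1)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sphere}
Let $H$ be a subspace of dimension $q+1\ge3$ with $O(H)\subset G$. Let $W$ be a random unit vector in $H$ such that $(UW,UF)\overset d=(W,F)$ for all $U\in O(H)$. Then
\[
 I(W;X,Y)\le\kappa_q\,I(W;F).
\]
\end{lemma}

\begin{proof}
The vector $W$ is uniform. For $t>0$, let $K_t(w,w')$ be the heat kernel of the Laplacian on the unit sphere of $H$, as a density with respect to $\omega$. It is smooth, positive and rotation-invariant. Let $W_t$ be drawn from $K_t(\cdot,W)$ with fresh randomness. For $\mathcal O=F$ or $\mathcal O=(X,Y)$, the density of $W_t$ given $\mathcal O$ is $f_t(w)=\E[K_t(w,W)\mid\mathcal O]$. It solves the heat equation and tends uniformly to one. Differentiating $\int f_t\log f_t\,d\omega$ and integrating by parts gives
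\begin{equation}\label{eq:debruijn}
 I(W_t;\mathcal O)=\int_t^\infty\mathcal J_\tau(\mathcal O)\,d\tau,
 \qquad
 \mathcal J_t(\mathcal O)=\E\int\frac{\|\nabla f_t\|^2}{f_t}\,d\omega .
\end{equation}

Fix $t$ and $w$. Let $\Pp_w$ be the probability measure with density $K_t(w,W)$ relative to $\Pp$. Put $\xi=\nabla_w\log K_t(w,W)$, a bounded vector in $T=H\cap w^\perp$. By Bayes' formula, $\E_w[\xi\mid\mathcal O]=\nabla f_t(w)/f_t(w)$. Hence
\[
 \mathcal J_t(\mathcal O)=\int\E_w\bigl\|\E_w[\xi\mid\mathcal O]\bigr\|^2\,\omega(dw).
\]
The change of measure involves only $W$. Under $\Pp_w$, therefore, $X$ is still a fresh batch and $Y$ is still drawn from $\mathsf L(\,\cdot\mid F,X)$. With $S=\E_w[\xi\mid F]$, this gives $\E_w[\xi\mid X,Y]=\E_w[S\mid X,Y]$.

Every $U\in O(T)$ fixes $w$. Replacing $W$ by $UW$ thus leaves $K_t(w,W)$ unchanged and replaces $\xi$ by $U\xi$. So $(U\xi,UF)\overset d=(\xi,F)$ under $\Pp_w$, and consequently $(US,UF)\overset d=(S,F)$. Lemma~\ref{lem:vector} applies under $\Pp_w$. Integrating over $w$ gives $\mathcal J_t(X,Y)\le\kappa_q\mathcal J_t(F)$.

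By \eqref{eq:debruijn} and data processing,
\[
 I(W_t;X,Y)\le\kappa_qI(W_t;F)\le\kappa_qI(W;F).
\]
As $t\downarrow0$, the conditional law of $W_t$ given $(X,Y)$ converges weakly to that of $W$. Lower semicontinuity of relative entropy and Fatou's lemma complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Draw $U$ from Haar measure on $G$, and run the pipeline with real pairs distributed as $(Ux,y)$. Given $U$ we have $F_g\sim U\mathsf P_g$, so $\cI_g=I(U;F_g)$.

For each $\ell\ge1$ choose an orthonormal basis of $P_{H_\ell}E_0$, which has at most $k$ elements. List all these vectors as $b_1,b_2,\dots$, and put $W_i=Ub_i$ and $\mathbf W=(W_i)_i$. The law of a real pair depends on $U$ only through its restriction to $E_0$, which $\mathbf W$ determines. Thus $\cI_g=I(\mathbf W;F_g)$.

Fix $i$, with $b_i\in H_\ell$, and condition on $W_{<i}=(W_1,\dots,W_{i-1})$. Let $H$ be the subspace of $H_\ell$ orthogonal to these vectors. Then $W_i\in H$ and $\dim H\ge d-k+1$. The conditional law of $U$ is invariant under left multiplication by $O(H)$, so $(W_i,F_g)$ satisfies the hypothesis of Lemma~\ref{lem:sphere}. Moreover, $\kappa_q$ is nonincreasing in $q$: it equals $1-(1-1/q)e^{-2B/(q-1)}$ for $q\le r$, and a constant multiple of $1/q$ for $q\ge r$. Hence
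\[
 I(W_i;X_g,Y_g\mid W_{<i})\le\kappa\,I(W_i;F_g\mid W_{<i}).
\]
Summing over $i$ gives $I(\mathbf W;X_g,Y_g)\le\kappa\cI_g$. Also, by \eqref{eq:cap},
\[
 I(\mathbf W;X_g,Y_g)=I(\mathbf W;Y_g\mid X_g)\le I(F_g,X_g;Y_g)\le B.
\]

Let $\mathcal R_g$ denote the $a_g$ real pairs. Given $U$, a real pair has relative entropy $\iota$ with respect to the product of its marginals, and this product does not depend on $U$. Therefore $I(\mathbf W;\mathcal R_g)\le a_g\iota$, which for $g=0$ gives $\cI_1\le a_0\iota$. For $g\ge1$, the data $\mathcal R_g$ and $(X_g,Y_g)$ are independent given $\mathbf W$, so
\[
 \cI_{g+1}\le I(\mathbf W;X_g,Y_g,\mathcal R_g)\le I(\mathbf W;X_g,Y_g)+I(\mathbf W;\mathcal R_g).\qedhere
\]
\end{proof}

\section{Proof of the Exact Threshold}

Starting the contraction from $\cI_1\le r\iota$ loses a constant factor, and gives nothing when $\sigma=0$. We therefore bound the second generation directly.

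\begin{lemma}\label{lem:two}
In the setting of Theorem~\ref{thm:threshold}, uniformly over pipelines,
\[
 \cI_2\le(1+o(1))\,p\varrho^2/2+O(1).
\]
\end{lemma}

\begin{proof}
Let $W$ be uniform on the unit sphere of $\R^p$, and run the pipeline from $Y_0=X_0W+\sigma\epsilon$ with $\epsilon\sim N(0,I_r)$. As in the preceding proof, $\cI_2\le I(W;X_1,Y_1)$.

\emph{Step 1: the information shared by two batches.}
For a $j\times p$ standard Gaussian matrix $X$ independent of $W$, with $j\le p/2$, put $\Lambda_j=I(XW;X)$. Unconditionally, $XW\sim N(0,I_j)$. Given $X$, it has the law of $(XX^\top/p)^{1/2}z$, where $z$ consists of $j$ coordinates of $\sqrt p\,W$. Since $\E zz^\top=I_j$, comparing differential entropies gives
\[
 \Lambda_j=\KL\{\operatorname{law}(z)\,\|\,N(0,I_j)\}-\tfrac12\E\log\det(XX^\top/p).
\]
The density of $z$ is
\[
 \frac{\Gamma(p/2)}{\Gamma((p-j)/2)\,(\pi p)^{j/2}}\,(1-\|z\|^2/p)_+^{(p-j-2)/2}.
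\]
Its ratio to the Gaussian density is largest at $\|z\|^2=j+2$, where Stirling's formula bounds it by an absolute constant \citep[cf.][]{diaconis}. So the first term is $O(1)$. By Bartlett's decomposition, the second term equals $\frac12\sum_{i=0}^{j-1}\{\log(p/2)-\psi((p-i)/2)\}$. This is $(1+o(1))j^2/(4p)$ when $j\to\infty$ and $j=o(p)$. Consequently,
\begin{align}
 \Theta:=I(X_0W;X_1W\mid X_0,X_1)&=\Lambda_{2r}-2\Lambda_r=(1+o(1))\frac{r^2}{2p}+O(1),\label{eq:theta}\\
 I(X_0W;X_0,X_1,X_1W)&=\Lambda_r+\Theta=o(r).\label{eq:small}
\end{align}

\emph{Step 2: a symmetry, and the case $\sigma=0$.}
Given $X_1$, every orthogonal $U$ that fixes its rows satisfies
\[
 (UW,UX_0,\epsilon,Y_1)\overset d=(W,X_0,\epsilon,Y_1).
\]
Let $\Phi$ be any statistic unchanged by these transformations. Given $(X_1,X_1W,\Phi)$, the vector $W$ is uniform on the unit vectors with the given value of $X_1W$. Therefore
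\begin{equation}\label{eq:ci}
 W\text{ and }\Phi\text{ are independent given }(X_1,X_1W).
\end{equation}
If $\sigma=0$, take $\Phi=Y_1$. Then
\[
 \cI_2\le I(X_1W;Y_1\mid X_1)\le I(X_1W;X_0,X_0W\mid X_1)=\Theta,
\]
and \eqref{eq:theta} proves the lemma.

\emph{Step 3: splitting the score when $\sigma>0$.}
The density $f$ of $W$ given $(X_0,Y_0)$ is proportional to $\exp\{-\|Y_0-X_0w\|^2/(2\sigma^2)\}$. Its spherical score at $W$ is $S=P_{W^\perp}X_0^\top\epsilon/\sigma$. The density of $W$ given $(X_1,Y_1)$ is $h=\E[f\mid X_1,Y_1]$. Since $\E\int\|\nabla f\|\,d\omega=\E\|S\|<\infty$, its weak gradient is $\E[\nabla f\mid X_1,Y_1]$. So its score at $W$ is $\E[S\mid W,X_1,Y_1]$. The logarithmic Sobolev inequality on the unit sphere of $\R^p$ \citep{mueller} states that
\[
 \int h\log h\,d\omega\le\frac1{2(p-1)}\int\frac{\|\nabla h\|^2}h\,d\omega
\]
for every probability density $h$ with finite right side. Hence
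\begin{equation}\label{eq:lsi}
 \cI_2\le\frac1{2(p-1)}\,\E\bigl\|\E[S\mid W,X_1,Y_1]\bigr\|^2 .
\end{equation}

Put $\zeta=(\epsilon/\sigma-X_0W)/(1+\sigma^2)$. Then $\epsilon/\sigma=Y_0/(1+\sigma^2)+\zeta$. The vector $\zeta$ is $N(0,v_\sigma I_r)$ with $v_\sigma=1/\{\sigma^2(1+\sigma^2)\}$, and is independent of $Y_0$. Write $S=S_a+S_b$, where
\[
 S_a=P_{W^\perp}X_0^\top Y_0/(1+\sigma^2),\qquad S_b=P_{W^\perp}X_0^\top\zeta .
\]
Given $W$, both $(S_a,F_1)$ and $(S_b,F_1)$ satisfy the hypothesis of Lemma~\ref{lem:vector} with $T=W^\perp$. Also, given $W$, the matrix $X_0P_{W^\perp}$ is independent of $(Y_0,\zeta)$, so $\E\|S_a\|^2=(p-1)r/(1+\sigma^2)$. Substituting \eqref{eq:Bsigma} into \eqref{eq:kappa} gives
\begin{equation}\label{eq:kapparho}
 \kappa=\kappa_{p-1}=\varrho\,\{1+O(1/r)\},
\end{equation}
which also holds for $\sigma=0$. Lemma~\ref{lem:vector} therefore yields
\begin{equation}\label{eq:Sa}
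 \E\bigl\|\E[S_a\mid W,X_1,Y_1]\bigr\|^2\le(1+o(1))\,r^2/(1+\sigma^2)^2 .
\end{equation}

\emph{Step 4: the second part is negligible.}
By Lemma~\ref{lem:vector}, $\E[S_b\mid W,X_1,Y_1]$ lies in the $r$-dimensional space $V=P_{W^\perp}\operatorname{row}(X_1)$. This space contains $V'=\operatorname{row}(X_1)\cap W^\perp$, which has dimension $r-1$ and is determined by $(X_1,X_1W)$. The remaining direction of $V$ is determined by $(W,X_1)$. Its contribution to the mean square is therefore at most $\E\|\zeta\|^2=O(r)$.

For the component in $V'$, apply \eqref{eq:ci} with $\Phi=(P_{V'}X_0^\top\zeta,Y_1)$:
\[
 P_{V'}\E[S_b\mid W,X_1,Y_1]=\E[P_{V'}X_0^\top\zeta\mid X_1W,X_1,Y_1].
\]
Let $\mathcal G=(X_0,Y_0,X_1,X_1W)$ and $\bar\zeta=\E[\zeta\mid\mathcal G]$. Since $Y_1$ is independent of $\zeta$ given $\mathcal G$, the last display has mean square at most $\E\|P_{V'}X_0^\top\bar\zeta\|^2$. A law with mean $b$ has relative entropy at least $\|b\|^2/(2v_\sigma)$ with respect to $N(0,v_\sigma I_r)$. Hence
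\[
 \frac{\E\|\bar\zeta\|^2}{2v_\sigma}\le I(\zeta;\mathcal G)\le I(\zeta,Y_0;X_0,X_1,X_1W)=I(X_0W;X_0,X_1,X_1W)=o(r).
\]
The second inequality uses the independence of $\zeta$ and $Y_0$. The next equality holds because $(\zeta,Y_0)$ is an invertible function of $(X_0W,\epsilon)$, and $\epsilon$ is independent of $(W,X_0,X_1)$. The last step is \eqref{eq:small}.

The operator norm of $X_0P_{V'}$ is that of an $r\times(r-1)$ standard Gaussian matrix, and exceeds $3\sqrt r$ with probability at most $e^{-r/2}$. By H\"older's inequality this event contributes $o(1)$, so
\[
 \E\|P_{V'}X_0^\top\bar\zeta\|^2\le9r\,\E\|\bar\zeta\|^2+o(1)=o(r^2).
\]
Thus $\E\|\E[S_b\mid W,X_1,Y_1]\|^2=o(r^2)$, with a bound that does not depend on the pipeline. Combine this with \eqref{eq:lsi}, \eqref{eq:Sa} and the triangle inequality in $L^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
Theorem~\ref{thm:main} gives $\cI_g\le\kappa^{g-2}\cI_2$. If $g\le\sqrt r$, then $\kappa^{g-2}=(1+o(1))\varrho^{g-2}$ by \eqref{eq:kapparho}. If $g>\sqrt r$, then $\cI_g\le2^{2-\sqrt r}\,\cI_2\to0$, since $\kappa\to0$ and $\cI_2=o(r)$. In both cases, Lemma~\ref{lem:two} gives
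\[
 \cI_g\le(1+o(1))\,p\varrho^g/2+O(1).
\]
Apply Proposition~\ref{prop:fano} with $n=p$, and recall that $\log(p/D)\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
By permutation symmetry we may fix the placement. The hypothesis implies $p\varrho^g\to\infty$. In particular, eventually $g\le1+\log r/\log(p/r)=O(\log r)$. Let $\theta_{g+1}$ now denote the SIS score vector rescaled to unit length, and put $c_h=\theta_{h+1}^\top\theta_h$ for $0\le h\le g$.

For $h<g$ we have $X_h^\dagger Y_h=P_h\theta_h+\sigma X_h^\dagger\epsilon_h$, where $P_h$ projects on the row space of $X_h$. Here $\|P_h\theta_h\|^2\sim\mathrm{Beta}(r/2,(p-r)/2)$, and $\|X_h^\dagger\epsilon_h\|^2$ is distributed as a ratio $\chi^2_r/\chi^2_{p-r+1}$ of independent variables. Given its length and the row space, $X_h^\dagger\epsilon_h$ has a uniform direction in that space. Chi-square and spherical tail bounds show that, outside an event of probability $O(e^{-cr^{1/3}})$,
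\[
 \theta_h^\top X_h^\dagger Y_h=\frac rp\{1+O(r^{-1/3})\},\qquad
 \|X_h^\dagger Y_h\|^2=(1+\sigma^2)\frac rp\{1+O(r^{-1/3}+r/p)\}.
\]
So $c_h=\sqrt\varrho\,\{1+O(r^{-1/3}+r/p)\}$. The SIS score has component $1+o_P(1)$ along $\theta_g$, and its orthogonal component has squared norm $O_P(p/N)$. Thus $c_g\to1$ in probability. Since $g(r^{-1/3}+r/p)\to0$, a union bound gives
\[
 \prod_{h\le g}c_h=(1+o_P(1))\,\varrho^{g/2}.
\]

By equivariance, $\theta_{h+1}=c_h\theta_h+(1-c_h^2)^{1/2}v_h$, where $c_h$ is independent of the past. Given $c_h$ and the past, $v_h$ is uniform on the unit sphere of $\theta_h^\perp$. The error $\delta_h=\theta_h^\top w_0-\prod_{i<h}c_i$ therefore satisfies $\delta_0=0$ and
\[
 \E\delta_{h+1}^2\le\E c_h^2\,\E\delta_h^2+(1-\E c_h^2)/(p-1).
\]
By induction, $\E\delta_h^2\le1/(p-1)$. Hence $t:=\theta_{g+1}^\top w_0=(1+o_P(1))\varrho^{g/2}$. Put $\tau=\{2\log(p/D)/(p-1)\}^{1/2}$. For some fixed $\eta>0$, we have $t/\sqrt s\ge(1+2\eta)\tau$ with probability tending to one.

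The law of $\theta_{g+1}$ is invariant under $O(w_0^\perp)$. So $\theta_{g+1}=tw_0+(1-t^2)^{1/2}v$, with $v$ uniform on the unit sphere of $w_0^\perp$. For every $j$ and $u>0$,
\[
 \Pp(|v_j|\ge u\tau)\le2(D/p)^{u^2}.
\]
The expected number of inactive coordinates of $\theta_{g+1}$ larger than $(1+\eta)\tau$ in absolute value is thus $o(D)$. With probability tending to one there are at most $D-s$ of them, and then every coordinate above that level is selected. On these events, an active variable $j$ is missed only if $|v_j|\ge\eta\tau$. This has probability at most $2(D/p)^{\eta^2}\to0$, which proves $\ret(\widehat S)\to1$. If $\log s=o(\log(p/D))$, a union bound over $S_0$ gives sure screening.
\end{proof}

\section{Remaining Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:fano}]
Let $\Pp_0$ be the law under which $F\sim\overline{\mathsf P}$ is independent of $\pi$. Since $\overline{\mathsf P}$ is $G$-invariant, $\KL(\Pp\|\Pp_0)=\cI(\mathsf P)$. Put $A=|\widehat S\cap\pi(S_0)|$. Under $\Pp_0$ the set $\widehat S$ is independent of $\pi$, so \eqref{eq:slots} gives
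\[
 \E_0(1+n/D)^A=\sum_{J\subset S_0}(n/D)^{|J|}\,\Pp_0\{\pi(J)\subset\widehat S\}\le2^s.
\]
The Donsker--Varadhan inequality yields $\log(1+n/D)\,\E A\le\cI(\mathsf P)+s\log2$, which implies the first claim. The second follows from $\Pp_0(A=s)\le(D/n)^s$ and Pinsker's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
We use a standard random spherical code. Put $t_*^2=1-K^{-2\max(\alpha,1)}$, so that $\kappa\to\min(\alpha,1)\,t_*^2$. The models are unit vectors, starting from $\theta_1=X_0^\top Y_0/\|X_0^\top Y_0\|$ with $a_0=r$. The inner product $\theta_1^\top w_0$ converges in probability to a positive constant, so $\E\theta_1\ne0$ for large $p$.

Let $j=\min(r,p)$, and let $O_X\in\R^{p\times j}$ be obtained by Gram--Schmidt orthonormalization of the first $j$ rows of $X$. Given unit vectors $\{u_y:y\in[K]^r\}$ in $\R^j$, define
\[
 Y_g=\arg\max_y\,u_y^\top O_{X_g}^\top\theta_g,\qquad\theta_{g+1}=O_{X_g}u_{Y_g},
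\]
with ties broken in a fixed order. This pipeline is equivariant because $O_{UX}=UO_X$.

The vector $O_{X_g}^\top\theta_g$ has a uniform direction, and its length converges in probability to $\min(\alpha,1)^{1/2}$. For a unit vector $e$ and fixed $t\in(0,1)$, the cap $\{u:u^\top e\ge t\}$ has measure $(1-t^2)^{j/2}e^{o(j)}$. If $t<t_*$, then $K^r$ independent uniform codewords hit this cap with probability tending to one. Averaging over codes, we find a fixed code for which $\mu=\E\,\theta_{g+1}^\top\theta_g\ge\sqrt\kappa-o(1)$. By equivariance, $\mu$ does not depend on $g$, and $\E[\theta_{g+1}\mid\theta_g]=\mu\theta_g$. Since $\overline{\mathsf P}_g=\omega$, Lemma~\ref{lem:mean} gives
\[
 \cI_g\ge\frac{p-1}2\|\E\theta_g\|^2=\frac{p-1}2\|\E\theta_1\|^2\,\mu^{2(g-1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
Write $w=\pi w_0$. An estimator supported on $\widehat S$ satisfies $\|\widehat b-w\|^2\ge\beta_{\min}^2|\pi(S_0)\setminus\widehat S|$. The first claim follows from Proposition~\ref{prop:fano}.

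For the second, the Bayes predictor is $x^\top b$ with $b=\E[w\mid F_g]$, and its risk is $1-\E\|b\|^2$. Let $T$ index the $D$ largest coordinates of $b$ in absolute value. This is a screener. Outside $T$ we have $|b_j|\le\|b\|/\sqrt D$, and $\|w\|_1=\sqrt s$. Therefore
\[
 \|b\|^2=\E[b^\top w\mid F_g]\le\|b\|\bigl\{\E[\|w_T\|\mid F_g]+\sqrt{s/D}\bigr\}.
\]
Since $\E\|w_T\|^2=\ret(T)\le\varepsilon_g$, we obtain $\E\|b\|^2\le2\varepsilon_g+2s/D$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:window}]
Part (a) follows by iterating Theorem~\ref{thm:main}. For (b), let $\mathcal W_0$ be the real batch, and let $\mathcal W_j$ consist of the labeled batches $(j-1)M+1,\dots,jM$. Regard $\mathcal W_j$ as a model, on which $G$ acts by rotating the stored inputs. Running $M$ generations from $\mathcal W_j$ labels $Mr$ fresh inputs by a kernel that satisfies (i), and storing the result satisfies (ii).

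Fix the value of $\mathcal W_j$. By the chain rule and convexity, the expected relative entropy of the new labels, given their inputs, with respect to $\bigotimes_hQ_h$ is at most $\sum_h\E\KL\{\mathsf L_h(\,\cdot\mid F_h,X_h)\|Q_h\}$. This is at most $MB$, because $F_h$ is independent of $X_h$. Theorem~\ref{thm:main} thus bounds the orientation information of $\mathcal W_j$ by $a_0\iota\,\kappa_{d-k}(Mr,MB)^j$. For $g\ge jM+1$, the model $F_g$ is obtained from $\mathcal W_j$ without further real labels, so data processing completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cure}]
Given $\theta_h=w_0$, each coordinate of $X_h^\top Y_h/r-w_0$ is an average of $r$ independent centered variables with subexponential norm $O(\sqrt{1+\sigma^2})$. By Bernstein's inequality, all $p$ coordinates are smaller than $1/(2\sqrt s)$ in absolute value, except with probability $2p\exp[-cr/\{(1+\sigma^2)s\}]$. On that event the selected set and the signs are correct, so $\theta_{h+1}=w_0$. Sum over the first generation at which this fails.
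\end{proof}

\end{document}
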